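\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\title{Weight decay, comparators, and generalization:\\ neural networks can learn identity effects exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a neural network with no built-in notion of identity learn, from finitely many examples, that two components of its input must be the same? Invariance arguments show that it cannot distinguish novel symbols whose codes are orthogonal. We prove that it can nevertheless acquire the rule exactly. For every encoding of three or more training letters, and every depth with at least two hidden layers, every minimum-norm ReLU network fitting all pairs of these letters computes $1-N(x-y)$ on the whole input space, where $N$ is a nonzero seminorm. With one hidden layer the same holds for almost every encoding. For networks whose hidden units inhibit the output, stochastic gradient descent with weight decay approaches functions of $x-y$ at a dimension-free rate, at any width and depth. For wide shallow networks of this kind we analyze gradient flow from random initialization, and show that two training letters suffice to rank all words over a randomly encoded alphabet correctly. Finally, given polynomially many randomly oriented training pairs, a minimum-norm network accepts every identical pair and rejects every well-separated pair of vectors.
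\end{abstract}

\section{Introduction}

Suppose a learner is shown the nine two-letter words over $\mathsf A,\mathsf B,\mathsf C$, and is told that $\mathsf{AA},\mathsf{BB},\mathsf{CC}$ are good and the other six are bad. A person comes away with a rule, ``$xx$ is good, whatever $x$ is'', and will apply it to objects quite unlike the three letters. Now give the same words, encoded as vectors, to an ordinary multilayer perceptron. It has no shared weights, and it is not told which input coordinates belong to which letter. Can it come away with the same rule?

Such a constraint is called an \emph{identity effect}. It underlies reduplication in language and the patterns ABA and ABB in the infant experiments of \citet{marcus1999}. \citet{marcus2001} argued that learning it requires operations over variables, which ordinary networks lack. \citet{blt} made one side of this argument rigorous: if letters have orthonormal codes, a broad class of learners must treat the novel words $\mathsf{YY}$ and $\mathsf{YZ}$ alike. With distributed codes they observed partial generalization, which their theory does not cover. Other experiments report both failure \citep{weyde} and success \citep{geiger}.

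The positive theory is more limited. \citet{boix} and \citet{guan} prove approximate generalization for transformers in the kernel regime, where the architecture already shares its embedding between positions. The closest work to ours is that of \citet{tong}, who observe that the hidden units of shallow perceptrons put parallel or antiparallel weights on the two letters. They prove this for maximizers of the average margin, with quadratic activations, fixed output weights and infinitely many Gaussian letters. For ReLU networks they give a kernel-regime error bound and a heuristic analysis of feature learning. These results do not determine what a ReLU network computes after learning its features from a given finite set of letters.

We show that weight decay makes it a \emph{comparator}: its first layer computes only differences $\xi\cdot(x-y)$, and the rest of the network subtracts their rectified values from a constant. A comparator gives exactly the same, maximal, rating to all identical pairs, however far they lie from the training data. Units of this kind were wired in by hand by \citet{weyde}. Here they are forced by the data and the penalty, at every depth and with no assumption that the codes are random or nearly orthogonal.

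In Section~\ref{sec:main} we prove this for unconstrained minimum-norm networks. We then prove that gradient-based training finds comparators, provided the weights above the first layer have fixed signs. In Section~\ref{sec:app} we deduce that two or three training letters suffice to rank novel words correctly for almost all codes, and that polynomially many suffice to exclude adversarial examples. The Appendix contains the analysis of gradient flow.

\section{Main results}\label{sec:main}

A \emph{word} is a vector $w=(x,y,z)\in\R^d\times\R^d\times\R^k$. It is \emph{good} if $x=y$ and \emph{bad} otherwise, and its label $r(w)$ is $1$ or $-1$ accordingly. The context $z$ may be absent, as it is for two-letter words. Up to a permutation of coordinates, this setting also covers full and partial reduplication, palindromes, and the equalities required by ABA and ABB.

A \emph{data set} $D=D_+\cup D_-$ consists of finitely many good and bad words, with $D_-\neq\emptyset$. For $e=(x,y,z)\in D_-$ we write
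\[
\delta_e=x-y,\qquad e^1=(x,x,z),\qquad e^2=(y,y,z),\qquad \bar e=(y,x,z).
\]
We assume throughout that $e^1,e^2\in D_+$ for all $e\in D_-$. We call $D$ \emph{symmetric} if also $\bar e\in D_-$. We call it \emph{triangulated} if it is symmetric and for every $(x,y,z)\in D_-$ there is an $x'$ with $(x,x',z),(y,x',z)\in D_-$. The set of all two-letter words over three or more distinct codes is triangulated.

Let $\sigma(p)=\max(p,0)$. Our networks are fully connected, with $L-1\ge1$ hidden layers:
\[
f(w)=b+W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1w+b_1)\cdots+b_{L-1}\big).
\]
Row $j$ of $W_1$ is $c_j=(u_j,v_j,\zeta_j)$, split in the same way as $w$. We write $|\cdot|$ for the Euclidean and Frobenius norms. The weight decay penalty is
\[
\cR=\sum_{l=1}^L|W_l|^2+\sum_{l=1}^{L-1}|b_l|^2 ,
\]
with the output bias $b$ left free. A network \emph{fits} $D$ if $r(w)f(w)\ge1$ on $D$. A \emph{minimum-norm network} minimizes $\cR$ among the networks of a given architecture that fit $D$. A \emph{comparator} is a function
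\begin{equation}\label{eq:comp}
f(x,y,z)=b-N(x-y),\qquad N(\delta)=\sum_j a_j\,\sigma(\xi_j\cdot\delta),\quad a_j\ge0,\ |\xi_j|=1 .
\end{equation}

We need one quantity associated with the data. For a probability vector $q$ on $D_-$, let
\[
\Psi_q(\xi)=\sum_{e\in D_-}q_e\,\sigma(\xi\cdot\delta_e),\qquad \gamma=\min_q\max_{|\xi|=1}\Psi_q(\xi)>0 .
\]
Fix a minimizing $q$ and write $\Psi=\Psi_q$. If $D$ is symmetric we take $q_e=q_{\bar e}$, which is possible by averaging. Call $e$ \emph{active} if $q_e>0$, and let $\Xi$ be the set of unit vectors with $\Psi(\xi)=\gamma$.

\begin{lem}\label{lem:xi}
Each $\xi\in\Xi$ lies in the span of the active $\delta_e$, has $\xi\cdot\delta_e\ne0$ for all active $e$, and is determined by the signs of these numbers. In particular, $\Xi$ is finite.
\end{lem}

\begin{proof}
Let $T\subseteq D_-$ contain all $e$ with $\xi\cdot\delta_e>0$ and none with $\xi\cdot\delta_e<0$, and put $g_T=\sum_{e\in T}q_e\delta_e$. Then $g_T\cdot\xi=\gamma$, while $g_T\cdot\xi'\le\Psi(\xi')\le\gamma$ for every unit vector $\xi'$. Hence $g_T=\gamma\xi$. An active $e$ with $\xi\cdot\delta_e=0$ would give two admissible sets $T$ with different $g_T$, so there is no such $e$.
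\end{proof}

We call $D$ \emph{generic} if $\xi\cdot x\ne\xi'\cdot y$ for all distinct $\xi,\xi'\in\Xi$ and all $(x,y,z)\in D_-$. Since $q$ and $\Xi$ depend only on differences, any data set becomes generic when a vector $\tau$ is added to every $x$ and $y$, unless $\tau$ lies in a finite union of affine hyperplanes.

\begin{thm}[Exact generalization for minimum-norm learners]\label{thm:main}
Suppose the first hidden layer has more than $|D_-|$ units, the other widths being arbitrary. Then the minimum of $\cR$ is $L(2\sqrt2/\gamma)^{2/L}$, and it is attained by a comparator. Suppose moreover that
\begin{enumerate}
\item[(i)] $L\ge3$ and $D$ is triangulated, or
\item[(ii)] $L\ge2$ and $D$ is generic.
\end{enumerate}
Then every minimum-norm network satisfies
\[
f(x,y,z)=1-N(x-y)\qquad\text{for all }(x,y,z)\in\R^d\times\R^d\times\R^k,
\]
where $N$ is as in \eqref{eq:comp} with $\xi_j\in\Xi$ and $\sum_ja_j=2/\gamma$. If $D$ is symmetric, then $N$ is the seminorm $\frac12\sum_ja_j|\xi_j\cdot\delta|$.
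\end{thm}

The proof uses a dual certificate, as \citet{morwani} do for shallow networks with polynomial activations, and the comparison of path and Frobenius norms of \citet{neyshabur}. The new step is to compare each bad word with its two good neighbours, one path at a time.

\begin{proof}
\emph{Step 1: a comparator that fits.} By the minimax theorem and Carath\'eodory's theorem, there are at most $|D_-|+1$ unit vectors $\xi_j$ and a probability vector $\nu$ with $\sum_j\nu_j\sigma(\xi_j\cdot\delta_e)\ge\gamma$ for all $e\in D_-$. Put $s=(2\sqrt2/\gamma)^{1/L}$ and $c_j=s\sqrt{\nu_j/2}\,(\xi_j,-\xi_j,0)$. Give $W_2$ the single nonzero row $(s\sqrt{\nu_j})_j$, continue to the output along a single chain of weights $s$, and reverse the sign of $W_L$. Set $b=1$ and all other parameters to zero. This network computes $1-\frac2\gamma\sum_j\nu_j\sigma(\xi_j\cdot(x-y))$. It fits $D$ and has $\cR=Ls^2$.

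\medskip
\emph{Step 2: a matching lower bound.} Take any network that fits $D$. A \emph{path} $\pi=(\pi_1,\dots,\pi_{L-1})$ is a choice of one unit in each hidden layer such that
\[
A_\pi=W_2(\pi_2,\pi_1)\cdots W_L(\pi_{L-1})\neq0 .
\]
Let $s_\pi$ be the sign of $A_\pi$. A unit is \emph{open} at $w$ if its pre-activation is positive, and a path is open if all its units are. Along the segment from $e$ to $e^i$, the derivative of $f$ equals $\sum_{\pi\text{ open}}A_\pi\,c_{\pi_1}\cdot(e^i-e)$ at all but finitely many points. Therefore
\begin{equation}\label{eq:segment}
2\le f(e^i)-f(e)\le\sum_\pi|A_\pi|\,\sigma\big(s_\pi c_{\pi_1}\cdot(e^i-e)\big).
\end{equation}
Note that $c_j\cdot(e^1-e)=v_j\cdot\delta_e$ and $c_j\cdot(e^2-e)=-u_j\cdot\delta_e$.

Let $\widehat W_l$ be the entrywise absolute value of $W_l$. Put $\alpha^{(L)}=1$, $\alpha^{(l-1)}=\widehat W_l^{T}\alpha^{(l)}$ and $\alpha=\alpha^{(1)}$. Then $\alpha_j=\sum_{\pi_1=j}|A_\pi|$ and $|\alpha^{(l-1)}|\le|W_l||\alpha^{(l)}|$. Averaging \eqref{eq:segment} over $e$ and $i$ with weights $q_e/2$ gives
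\begin{align}
2&\le\sum_\pi|A_\pi|\,\frac{\Psi(s_\pi v_{\pi_1})+\Psi(-s_\pi u_{\pi_1})}2
\le\gamma\sum_j\alpha_j\frac{|u_j|+|v_j|}2\notag\\
&\le\frac\gamma{\sqrt2}\sum_j\alpha_j|c_j|
\le\frac\gamma{\sqrt2}\,|\alpha||W_1|
\le\frac\gamma{\sqrt2}\prod_{l=1}^L|W_l|
\le\frac\gamma{\sqrt2}\Big(\frac{\cR}{L}\Big)^{L/2}.\label{eq:chain}
\end{align}
Together with Step 1, this proves the first assertion.

\medskip
\emph{Step 3: the case of equality.} From now on the network has minimum norm. Then \eqref{eq:chain} consists of equalities, and so does \eqref{eq:segment} for active $e$. We call the corresponding segments active. Call unit $j$ of layer $l$ \emph{live} if $\alpha^{(l)}_j>0$. Equality has the following consequences.
\begin{enumerate}
\item[(a)] All hidden biases vanish, and $c_j\neq0$ exactly when $j$ is live.
\item[(b)] For $l\geq2$ each column of $\widehat W_l$ is a multiple of $\alpha^{(l)}$, so that $\widehat W_l=\alpha^{(l)}(\alpha^{(l-1)})^T/|\alpha^{(l)}|^2$. Thus the paths are exactly the tuples of live units. The other units have no nonzero weights, and we discard them.
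\item[(c)] We have $\zeta_j=0$ and $|u_j|=|v_j|$. If $\pi_1=j$, then $s_\pi v_j/|v_j|$ and $-s_\pi u_j/|u_j|$ belong to $\Xi$.
\item[(d)] For active $e$ we have $f(e)=-1$ and $f(e^i)=1$. Almost everywhere on the segment from $e$ to $e^i$, a path $\pi$ is open if and only if $s_\pi c_{\pi_1}\cdot(e^i-e)>0$.
\end{enumerate}
In (d) we used that $c_{\pi_1}\cdot(e^i-e)\ne0$, by (c) and Lemma~\ref{lem:xi}. Below, ``on a segment'' means almost everywhere on it. Since $\Psi(s_\pi v_{\pi_1})>0$, every path is open on some active segment.

\medskip
\emph{Step 4: each unit has a sign.} Call a first-layer unit \emph{mixed} if it lies on two paths of opposite signs. By (d), exactly one of these two paths is open on each active segment. We claim that no unit is mixed.

Suppose first that some first-layer unit is not mixed. All paths through it are open on some common active segment. By (b), all units of the later hidden layers are open on that segment, so whether a path is open there depends only on its first unit. Hence no unit is mixed.

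It remains to exclude the case in which all first-layer units are mixed. They are then all open on every active segment. Fix $\pi_2,\dots,\pi_{L-1}$ and let $s_j$ be the sign of the path $(j,\pi_2,\dots,\pi_{L-1})$. On each active segment these paths are all open or all closed. By (d), the signs of $s_jv_j\cdot\delta_e$ and of $-s_ju_j\cdot\delta_e$ do not depend on $j$. By (c) and Lemma~\ref{lem:xi}, all $c_j$ are therefore multiples of one vector $c$. The units have no bias and are open simultaneously, so we may take the multiples to be positive. Every later pre-activation is then a fixed multiple of $\sigma(c\cdot w)$, and the same paths are open on all active segments. Thus all paths are open together, which is impossible if a unit is mixed. This proves the claim.

Let $s_j$ now denote the common sign of the paths through the first-layer unit $j$. On each active segment $f$ increases, so some path is open. By (d), so are all paths with the same first unit. Hence
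\begin{equation}\label{eq:open}
\text{all hidden units above the first layer are open on every active segment.}
\end{equation}
By (b), every later unit $i$ also has a sign $s_i$, that of all weight products from it to the output, and the weight from $j$ to $i$ has sign $s_is_j$. Put
\[
g(w)=\sum_js_j\alpha_j\sigma(c_j\cdot w).
\]
Suppose all units of one layer have the same sign. A unit of the opposite sign in the next hidden layer would have only negative incoming weights, contradicting \eqref{eq:open}. By induction,
\begin{equation}\label{eq:collapse}
\text{if all first-layer units have the same sign, then } f=b+g,
\end{equation}
because all weights between hidden layers are then nonnegative.

\medskip
\emph{Step 5: the first layer.} Fix a first-layer unit $j$ and an active $e=(x,y,z)$, and write $p=c_j\cdot e$ and $p_i=c_j\cdot e^i$. By (d) and \eqref{eq:open}, the unit is open on the $i$th segment if $s_j(p_i-p)>0$, and closed on it otherwise. So for each $i\in\{1,2\}$,
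\begin{align}
s_j=-1:&\qquad p>p_i\ge0\quad\text{or}\quad p<p_i\le0,\label{eq:neg}\\
s_j=+1:&\qquad p_i>p\ge0\quad\text{or}\quad p_i<p\le0.\label{eq:pos}
\end{align}
If $s_j=-1$, then $p-p_1=-v_j\cdot\delta_e$ and $p-p_2=u_j\cdot\delta_e$ both have the sign of $p$. This holds for all active $e$, so (c) and Lemma~\ref{lem:xi} give $v_j=-u_j$. We now show that $s_j=+1$ cannot occur.

Assume (ii) and let $s_j=+1$. By \eqref{eq:pos}, $(u_j+v_j)\cdot x=p_1\ne0$, so $\xi=-u_j/|u_j|$ and $\xi'=v_j/|v_j|$ are distinct elements of $\Xi$. By Lemma~\ref{lem:xi} there is an active $e$ for which $p_1-p$ and $p_2-p$ have opposite signs. For this $e$, \eqref{eq:pos} forces $p=0$, that is, $\xi\cdot x=\xi'\cdot y$. This contradicts genericity.

Assume (i) and let $s_j=+1$. If $e$ is active then so is $\bar e$, and $\bar p=c_j\cdot\bar e=p_1+p_2-p$. If $p>0$, then \eqref{eq:pos} gives $\bar p>p_1>0$, which contradicts \eqref{eq:pos} for $\bar e$. Likewise $p<0$ is impossible. So $p=\bar p=0$, and $(u_j-v_j)\cdot\delta_e=p-\bar p=0$ for all active $e$. By Lemma~\ref{lem:xi}, $u_j=v_j$.

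Since $p_1=-p_2\ne0$ and negative units vanish on good words, $g$ is positive at $e^1$ or $e^2$. By (b), the pre-activation of a unit in the second hidden layer is a nonzero multiple of $g$. By \eqref{eq:open} and continuity the multiple is positive, and $g\ge0$ at every active bad word. Positive units vanish at all these words, whereas each negative unit is nonzero at one of them. Hence there are no negative units, and \eqref{eq:collapse} and (d) give
\[
f(x,y,z)=-1+\sum_j\alpha_j\sigma\big(u_j\cdot(x+y)\big).
\]
Take an active $(x,y,z)$ and $x'$ with $(x,x',z),(y,x',z)\in D_-$. For every $j$ we have $u_j\cdot(x+x')\le0$, $u_j\cdot(y+x')\le0$ and $u_j\cdot(x+y)=0$. Hence $u_j\cdot x'\le0$, and $f(x',x',z)=-1$. But this word is in $D_+$, a contradiction.

\medskip
\emph{Step 6: conclusion.} All first-layer units are negative. By \eqref{eq:collapse} and (d), $f=1-N(x-y)$ with $a_j=\alpha_j|u_j|$ and $\xi_j=u_j/|u_j|\in\Xi$. Equality in \eqref{eq:chain} gives $\sum_ja_j=2/\gamma$. If $D$ is symmetric, the vector $\bar\xi=\sum_ja_j\xi_j$ satisfies $\bar\xi\cdot\delta_e=N(\delta_e)-N(-\delta_e)=0$ for active $e$, by (d). It lies in the span of these $\delta_e$, so it is zero. Since $\sigma(p)=(|p|+p)/2$, the last assertion follows.
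\end{proof}

Some hypothesis like (i) or (ii) is needed. For the two letters $\pm1\in\R$, both $1-|x-y|$ and $|x+y|-1$ have minimum norm. For the three letters $0,1,2$ and $L\ge3$, the theorem leaves only $1-2|x-y|$, which labels every pair of integers correctly.

\subsection{Regularization}

Minimum-norm networks describe training with cross-entropy and small weight decay. The argument is that of \citet{rosset} and \citet{wei}, adapted to allow for biases.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let $f_\lambda$ minimize
\[
\sum_{w\in D}\log\big(1+\exp(-r(w)f(w))\big)+\lambda\cR,
\]
and let $M_\lambda=\min_{w\in D}r(w)f_\lambda(w)$. Every sequence $\lambda\downarrow0$ has a subsequence along which $f_\lambda/M_\lambda$ converges locally uniformly to a comparator $1-N(x-y)$ as in the theorem.
\end{cor}

\begin{proof}
Let $\cR_*$ be the minimum in Theorem~\ref{thm:main}. For any $s\ge0$, rescaling the network of Step 1 gives margin $s^L$ at penalty $s^2\cR_*$. So the optimal value tends to $0$ with $\lambda$, and $M_\lambda\to\infty$. Choose $s$ so that $s^2\cR_*$ is the penalty of $f_\lambda$. Comparing losses gives $\frac12\exp(-M_\lambda)\le|D|\exp(-s^L)$, and so $s^L\le(1+o(1))M_\lambda$.

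Divide each $W_l$ by $M_\lambda^{1/L}$, each $b_l$ by $M_\lambda^{l/L}$, and $b$ by $M_\lambda$. The resulting network computes $f_\lambda/M_\lambda$, fits $D$, and has penalty at most $s^2\cR_*/M_\lambda^{2/L}\le(1+o(1))\cR_*$. Its output bias is bounded because both labels occur. Its parameters therefore have limit points, and each is a minimum-norm network.
\end{proof}

\subsection{Stochasticity and gradient-based training}

Gradient methods need not find a network of minimum norm \citep{vardi}. We now show that they can find comparators without doing so. Call a network \emph{inhibitory} if the entries of $W_2,\dots,W_{L-1}$ are nonnegative and those of $W_L$ are nonpositive. This is the sign pattern of the minimizers in Theorem~\ref{thm:main}, and it makes $-f$ an input-convex network \citep{amos}. It places no restriction on $W_1$, so it does not tell the learner which coordinates to compare.

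We use the hinge loss
\[
\cL=\sum_{w\in D}\omega_w\,\sigma\big(1-r(w)f(w)\big),
\]
where $\omega$ is a positive probability vector on $D$. We assume that $\omega$ is \emph{balanced}:
\[
\omega_w\ge\frac12\sum_{e\,:\,w\in\{e^1,e^2\}}\omega_e\qquad\text{for all }w\in D_+ .
\]
Every data set has a balanced weighting. For all two-letter words over an alphabet, it is enough to weight the two classes equally, and uniformly within each class.

Gradients are computed by backpropagation, where $\sigma'(0)$ may be any number in $[0,1]$, chosen separately at each occurrence. Let $\theta=(W_1,b_1,\dots,b_{L-1},b)$. Let $\Pi$ be the orthogonal projection onto the subspace of good words, so that $\Pi e=(e^1+e^2)/2$, and put
\[
V(\theta)=|W_1\Pi|^2+\sum_{l=1}^{L-1}|b_l|^2+\sigma(b-1)^2 .
\]
Replacing $W_1$ by $W_1(I-\Pi)$ and the hidden biases by zero turns an inhibitory network into a comparator $f^\circ$. If $W_2,\dots,W_L$ have operator norms at most $K$, with $K\ge1$, then the Lipschitz property of $\sigma$ and the Cauchy--Schwarz inequality give
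\begin{equation}\label{eq:close}
|f(w)-f^\circ(w)|\le K^{L-1}\big(|w|^2+L-1\big)^{1/2}\,V^{1/2}\qquad\text{for all }w.
\end{equation}
The next lemma says that descent on the loss never leads away from the comparators.

\begin{lem}\label{lem:lyap}
For an inhibitory network, every backpropagation gradient $g$ of $\cL$ with respect to $\theta$ satisfies $g\cdot\nabla V\ge0$.
\end{lem}

\begin{proof}
Write $H(w)=b-f(w)=G(W_1w,b_1,\dots,b_{L-1})$. The network $G$ has nonnegative weights, so $H$ is nonnegative and convex. Backpropagation at $w$ replaces each activation by a linear map $p\mapsto\kappa p$ with $\kappa\in[0,1]$. This turns $G$ into a linear function $G_w$ that agrees with $G$ at the actual argument. Since $\kappa p\le\sigma(p)$ for all $p$, induction over the layers gives $G_w\le G$ everywhere.

Let $\beta=\sigma(b-1)$. The backpropagation derivative of $f(w)$ in the direction $\frac12\nabla V=(W_1\Pi,b_1,\dots,b_{L-1},\beta)$ is
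\[
\beta-G_w(W_1\Pi w,b_1,\dots,b_{L-1})\ge\beta-H(\Pi w),
\]
with equality for good words. For bad words, $H(\Pi e)\le\frac12(H(e^1)+H(e^2))$. Now
\begin{equation}\label{eq:grad}
g=-\sum_{w\in D}\mu_w\,r(w)\nabla_\theta f(w),\qquad \mu_w=\omega_w\,\sigma'\big(1-r(w)f(w)\big)\in[0,\omega_w].
\end{equation}
Put $\bar\mu_w=\frac12\sum_{e:\,w\in\{e^1,e^2\}}\mu_e$, which lies in $[0,\omega_w]$ because $\omega$ is balanced. We obtain
\[
\tfrac12\,g\cdot\nabla V\ge\sum_{w\in D_+}(\mu_w-\bar\mu_w)\big(H(w)-\beta\big).
\]
If $H(w)>\beta$, then $f(w)<1$ and $\mu_w=\omega_w\ge\bar\mu_w$. If $H(w)<\beta$, then $\beta=b-1>0$, so $f(w)>1$ and $\mu_w=0\le\bar\mu_w$. Every term is therefore nonnegative.
\end{proof}

\begin{thm}\label{thm:sgd}
Let $\eta,\lambda>0$ with $\eta\lambda<1$. From any $\theta_0$, run SGD with weight decay,
\[
\theta_{n+1}=(1-\eta\lambda)\theta_n-\eta\,\hat g_n,
\]
where $\hat g_n$ is the average gradient of the hinge loss over a fresh minibatch drawn from $\omega$. The matrices $W_2,\dots,W_L$ may be frozen, or trained by any rule that keeps the network inhibitory and their operator norms at most $K$, where $K\ge1$. Then, with $\varrho^2=1+\max_{w\in D}|w|^2$,
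\[
\E\,V(\theta_n)\le(1-\eta\lambda)^{2n}\,V(\theta_0)+LK^{2L-2}\varrho^2\,\frac\eta\lambda .
\]
\end{thm}

\begin{proof}
Backpropagation gives $|\hat g_n|^2\le\Lambda:=LK^{2L-2}\varrho^2$. The gradient of $V$ is $2$-Lipschitz, and $V(s\theta)\le s^2V(\theta)$ for $s\in[0,1]$. With $s=1-\eta\lambda$,
\[
V(\theta_{n+1})\le s^2\,V\Big(\theta_n-\frac\eta s\hat g_n\Big)\le s^2V(\theta_n)-s\eta\,\hat g_n\cdot\nabla V(\theta_n)+\eta^2\Lambda .
\]
By Lemma~\ref{lem:lyap}, the conditional expectation of $\hat g_n\cdot\nabla V(\theta_n)$ given the past is nonnegative. Iterate, and use $1-s^2\ge\eta\lambda$.
\end{proof}

By \eqref{eq:close}, SGD with a small step thus comes close to a comparator on the whole input space. The rate and the error term do not involve the width, the input dimension or the number of examples.

\subsection{Training from random initialization}

Theorem~\ref{thm:sgd} does not exclude a useless comparator such as a constant. We now follow a whole training run for the shallow network
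\[
f(w)=b-\frac1{\sqrt m}\sum_{j=1}^m\sigma(c_j\cdot w+b_{1,j}).
\]
Assume that $D$ is symmetric, $\omega$ is balanced, and all training words have the same length. The last condition holds for the one-hot, Haar and distributed encodings of \citet{blt}. Initialize $W_1$ and $b_1$ with independent standard normal entries, and set $b=\varrho\sqrt{m/(2\pi)}$, so that the initial training ratings have mean zero. A \emph{gradient flow} is an absolutely continuous solution of $\dot\theta\in-\partial F(\theta)$, where $F=\cL+\frac\lambda2|\theta|^2$ and $\partial$ is the Clarke subdifferential. Put $\Delta=\min_e|\delta_e|$ and $\omega_*=\min_w\omega_w$.

\begin{thm}\label{thm:flow}
For $\varepsilon\in(0,1)$ there is an $m_0$, and for each $m\ge m_0$ a $\lambda_0>0$, such that the following holds when $0<\lambda\le\lambda_0$. With probability at least $1-\varepsilon$, along every gradient flow and for all $t\ge1/\lambda$, the network $f_t$ fits $D$ and
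\[
\big|f_t(w)-\big(1-N_t(x-y)\big)\big|\le C\,(1+|w|)\exp(-\lambda t/2)\qquad\text{for all }w=(x,y,z),
\]
where $N_t$ is the seminorm $N_t(\delta)=\frac1{4\sqrt m}\sum_j|(u_j(t)-v_j(t))\cdot\delta|$. Here $m_0$ is polynomial in $d,k,\varrho,1/\Delta,1/\omega_*$ and $1/\varepsilon$. The number $1/\lambda_0$ is polynomial in these and $m$, and $C$ is polynomial in these, $m$ and $1/\lambda$.
\end{thm}

The proof is in the Appendix. It does not assume that the flow converges.

\subsection{Output weights of both signs}

With output weights of both signs we have a result for a loss that compares ratings. Let $f(w)=b+\sum_ja_j\sigma(c_j\cdot w+b_{1,j})$ with any fixed $a\in\R^m$. For a differentiable, nonincreasing, $1$-Lipschitz function $\ell$, assign to each $e\in D_-$ the loss
\[
\ell\big(f(e^1)+f(e^2)-f(e)-f(\bar e)\big).
\]

\begin{prop}\label{prop:mixed}
Let $\widetilde V=\sum_{a_j<0}\big(|\Pi c_j|^2+b_{1,j}^2\big)+\sum_{a_j>0}|(I-\Pi)c_j|^2$. For any initialization and any sequence of minibatches, SGD with weight decay on this loss, with $0<\eta\lambda<1$, satisfies
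\[
\widetilde V(\theta_n)\le(1-\eta\lambda)^{2n}\,\widetilde V(\theta_0)+16|a|^2\varrho^2\,\eta/\lambda .
\]
\end{prop}

\begin{proof}
Unit $j$ has pre-activations $p\pm p'$ at $e^1,e^2$ and $p\pm p''$ at $e,\bar e$. Here $p$ and $p'$ are linear in $(\Pi c_j,b_{1,j})$, and $p''$ is linear in $(I-\Pi)c_j$. Put $\kappa_\pm=\sigma'(p\pm p'')$. The contribution of the unit to the derivative of the argument of $\ell$ in the direction $\frac12\nabla\widetilde V$ is
\begin{align*}
&a_j\big[\sigma(p+p')+\sigma(p-p')-(\kappa_++\kappa_-)p\big]&&\text{if }a_j<0,\\
&-a_j(\kappa_+-\kappa_-)p''&&\text{if }a_j>0 .
\end{align*}
Both are nonpositive, by convexity of $\sigma$ and $\kappa_\pm p\le\sigma(p)$. Since $\ell'\le0$, we get $\hat g_n\cdot\nabla\widetilde V\ge0$. Also $|\hat g_n|\le4|a|\varrho$, and we conclude as in Theorem~\ref{thm:sgd}.
\end{proof}

When $\widetilde V=0$, negative units have $u_j=-v_j$ and positive units have $u_j=v_j$. This is the pattern observed by \citet{tong} with cross-entropy. For the present loss it holds for ReLU units and every encoding.

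\section{Application to Identity Effects}\label{sec:app}

\subsection{Correct rankings for almost all encodings}

We return to two-letter words. For any list of training words satisfying our standing assumption, the conclusion of Theorem~\ref{thm:main} holds for Lebesgue-almost every encoding. Indeed, the encodings for which it fails form a semialgebraic set, and by (ii) this set meets each family of translates in a null set. Fubini's theorem applies.

\begin{cor}\label{cor:rank}
Let $D$ consist of all two-letter words over a set of training letters with distinct codes. Extend the alphabet by novel letters, whose codes are independent of each other and of the training run.
\begin{enumerate}
\item Take at least three training letters with arbitrary codes, $L\ge3$, and widths as in Theorem~\ref{thm:main}. Draw countably many novel codes from a distribution that gives no mass to affine hyperplanes. Almost surely, every minimum-norm network rates all good words exactly $1$ and all bad words strictly below $1$.
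\item Take at least two training letters with codes of equal length, and train as in Theorem~\ref{thm:flow}. Draw novel codes from $\mathcal N(0,I/d)$, so that there are $A$ letters in all. At any given time $t\ge C_0\lambda^{-1}\log(2+CAd\varrho/\varepsilon)$, with probability at least $1-3\varepsilon$, every good word is rated above every bad word. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{cor}

\begin{proof}
1. Bad training words are rated at most $-1$. For every other bad word, almost surely $\xi\cdot(x-y)\ne0$ for all $\xi$ in the finite set $\Xi$, and so $N(x-y)>0$.

2. With probability at least $1-\varepsilon$, all novel codes have length at most $\sqrt{A/\varepsilon}$. Fix $e\in D_-$, and note that $|\delta_e|\le2\varrho$. Put $s=\varepsilon/(2A^2\varrho\sqrt d)$. For the stated times, the error in Theorem~\ref{thm:flow} is at most $s/2$ on all words over the alphabet. In particular $N_t(\delta_e)\ge1$. A subgradient $h$ of $N_t$ at $\delta_e$ then satisfies $|h|\ge1/(2\varrho)$ and $N_t(\delta)\ge|h\cdot\delta|$ for all $\delta$. For a bad word containing a novel letter, $h\cdot(x-y)$ is Gaussian with standard deviation at least $|h|/\sqrt d$, so it lies in $[-s,s]$ with probability at most $\varepsilon/A^2$. Take a union bound.
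\end{proof}

We can now see what happens with the encodings of \citet{blt}. Train a minimum-norm network with $L\ge3$ on all words over $\mathsf A,\dots,\mathsf X$. With one-hot or Haar codes, $\mathsf Y-\mathsf Z$ is orthogonal to $\Xi$, so $f(\mathsf{YZ})=f(\mathsf{YY})=1$, in agreement with their impossibility theorem. The network does compare its two inputs, but only along directions in which it has seen letters differ.

With their three-active-bit codes, again $f(\mathsf{YY})=1\ge f(\mathsf{YZ})$, but now the inequality is strict with positive probability. To see this, take $\xi_j$ with $a_j>0$. Its coordinates sum to zero, so two of them differ. Exchanging these two positions gives $\binom{24}2=276$ disjoint pairs of codes on which $\xi_j$ takes different values, and at most $24$ of these pairs contain a training code. This agrees qualitatively with the preference for $\mathsf{YY}$ seen on average in their experiments.

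\subsection{Absence of adversarial examples}

A correct ranking is weaker than a correct label. For independent codes $\mathsf Y,\mathsf Z\sim\mathcal N(0,I/d)$, Theorem~\ref{thm:main} gives
\[
\E f(\mathsf{YZ})=1-\frac{2}{\gamma\sqrt{\pi d}},
\]
which may be positive. Also, $N$ may have a kernel, and then there are adversarial examples like those constructed by \citet{blt}. Polynomially many training words remove both defects.

\begin{thm}\label{thm:adv}
There is an absolute constant $C_1$ with the following property. Let $d\ge2$, and let $U_1,\dots,U_n$ be independent uniform unit vectors in $\R^d$, where $n\ge C_1d^8(d+\log(1/\varepsilon))$. Let $D$ be symmetric and satisfy the hypotheses of Theorem~\ref{thm:main}. Suppose its differences $\delta_e$ have length at least $\Delta$ and include $\Delta U_1,\dots,\Delta U_n$. Then with probability at least $1-\varepsilon$, every minimum-norm network satisfies
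\[
1-4\,\frac{|x-y|}\Delta\le f(x,y,z)\le1-1.1\,\frac{|x-y|}\Delta\qquad\text{for all }(x,y,z).
\]
In particular, $f=1$ exactly on the good words, and $f<0$ whenever $|x-y|\ge\Delta$.
\end{thm}

\begin{proof}
Let $U$ be a uniform unit vector, $v$ a fixed unit vector, and $\kappa_d=\E|v\cdot U|$. For any measure, H\"older's inequality relates the absolute moments of a function by
\begin{equation}\label{eq:holder}
M_1\ge M_2^{3/2}/M_4^{1/2}.
\end{equation}
In particular $(3d)^{-1/2}\le\kappa_d\le d^{-1/2}$. Also $\gamma\ge\E\Psi(U)\ge\kappa_d\Delta/2$. By Theorem~\ref{thm:main}, the function $\phi=\Delta N/2$ therefore has the form
\[
\phi(u)=\kappa_d^{-1}\int|\xi\cdot u|\,d\nu(\xi),
\]
where $\nu$ is a measure on the unit sphere of total mass $\E\phi(U)=\kappa_d\Delta/(2\gamma)\le1$. Since the network fits $D$, we have $\phi(U_i)\ge1$ for all $i$.

All such $\phi$ lie in the convex hull of the functions $|\xi\cdot u|/\kappa_d$ with $|\xi|\le1$. By the contraction lemma, the class of functions $\sigma(1-\phi)$ has Rademacher complexity at most $1/(\kappa_d\sqrt n)$. For a class with values in $[0,1]$, with probability at least $1-\varepsilon$ every mean exceeds its empirical mean by at most twice the Rademacher complexity plus $\sqrt{\log(1/\varepsilon)/(2n)}$ \citep[Theorem 3.3]{mohri}. The empirical means here are zero, so
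\[
\E\,\sigma(1-\phi(U))\le\epsilon_n:=2\sqrt{3d/n}+\sqrt{\log(1/\varepsilon)/(2n)} .
\]
As $\E\phi(U)\le1$, it follows that $\E|\phi(U)-1|\le2\epsilon_n$, and that $\nu$ has mass at least $1-\epsilon_n$.

We now pass from this average bound to the given direction $v$. With $s=v\cdot\xi$, the functions
\[
Y_2(\xi)=s^2-\frac1d,\qquad Y_4(\xi)=s^4-\frac{6s^2}{d+4}+\frac3{(d+2)(d+4)}
\]
are spherical harmonics of mean zero, bounded by $2$ in absolute value. The Funk--Hecke formula \citep{groemer} gives $\E\big[|\xi\cdot U|\,Y_i(U)\big]=\kappa_d\tau_iY_i(\xi)$ for unit $\xi$. Setting $\xi=v$ and using $\E|v\cdot U|^{i+2}=\frac{i+1}{i+d}\E|v\cdot U|^i$, we find
\[
\tau_2=\frac1{d+1},\qquad\tau_4=-\frac1{(d+1)(d+3)} .
\]
Thus $\int Y_i\,d\nu=\tau_i^{-1}\E[(\phi(U)-1)Y_i(U)]$ has absolute value at most $4\epsilon_n/|\tau_i|$. Since $s^4=Y_4+\frac6{d+4}Y_2+\frac3{d(d+2)}$, the moments $M_i=\int|v\cdot\xi|^i\,d\nu$ satisfy
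\[
M_2=\frac1d+O(\epsilon_nd),\qquad M_4\le\frac3{d^2}+O(\epsilon_nd^2),
\]
with absolute constants. For $C_1$ large, $\epsilon_nd^4$ is as small as we wish. Then \eqref{eq:holder} and $M_1\le M_2^{1/2}$ give $0.99(3d)^{-1/2}\le M_1\le1.01\,d^{-1/2}$. So $\phi(v)=M_1/\kappa_d$ lies in $[0.55,2]$ for every unit vector $v$, which is the claim.
\end{proof}

The use of spherical harmonics to control $\nu$ from $\phi$ is familiar from the study of projection bodies \citep{bourgain}. We have not tried to optimize the exponent of $d$.

For an example, let $d\ge3$ and $L\ge3$. Draw $n$ independent Haar-distributed orthonormal triples, and train on the nine words over each triple. The data set is triangulated and $\Delta=\sqrt2$. With probability at least $1-\varepsilon$, a minimum-norm network then labels every word over \emph{every} orthonormal alphabet in $\R^d$ correctly.

\section{Conclusion}

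The question in our opening paragraph has a positive answer. Among ReLU networks with at least two hidden layers that fit the nine words, those of smallest norm all give rating $1$ to $xx$ for every $x$, and no word a higher rating. This holds however the three letters are encoded. An operation over a variable therefore need not be built into the architecture. The encoding decides which differences between novel letters the resulting comparator can detect. With the orthogonal codes of \citet{blt} it detects none, with almost all other codes it detects every one, and under the hypotheses of Theorem~\ref{thm:adv} it does so uniformly.

Our results have limits. Theorem~\ref{thm:main} concerns global minimizers with a free output bias. Theorems~\ref{thm:sgd} and~\ref{thm:flow} assume the inhibitory sign pattern, and Theorem~\ref{thm:flow} is for continuous time and fixed output weights. Proposition~\ref{prop:mixed} allows both signs but changes the loss. We have not proved that SGD on a standard loss finds the inhibitory pattern from a sign-symmetric initialization. Rules that relate three or more components at once, or that compare one identity relation with another, also remain open.

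\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
For a locally Lipschitz semialgebraic function $F$, every solution of $\dot\theta\in-\partial F(\theta)$ satisfies $\dot F=-|\dot\theta|^2$ almost everywhere \citep[Lemma 5.2 and Theorem 5.8]{davis}. By the Clarke sum and chain rules, each element of $\partial\cL$ is a convex combination of backpropagation gradients. With one hidden layer these gradients form a convex set, since they are linear in the numbers $\mu_w$ and $\mu_w\kappa_{j,w}$, where $\kappa_{j,w}\in[0,1]$ is the slope of unit $j$ at $w$. Thus, almost everywhere, $\dot\theta=-g-\lambda\theta$ with $g$ as in \eqref{eq:grad}. Note that $|g|\le2\varrho$, and that some $\mu_w\ge\omega_*$ whenever $\cL>0$. In this proof we write $\xi_j=(u_j-v_j)/2$.

The network first fits the data while its units hardly change, by a margin argument like that of \citet{ji}. Weight decay then reshapes it on the time scale $1/\lambda$. The same separation of time scales appears in \citet{lyu}.

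\paragraph{The data are fitted.} Put $\chi=\Delta^2/(24\varrho)$. Let $h$ be the direction in parameter space with $c_j$-component $m^{-1/2}(\xi_j(0),-\xi_j(0),0)$, hidden biases zero, and $b$-component $\chi$. Each initial training rating has mean zero and variance at most $\varrho^2$. By Markov's inequality, with probability at least $1-3\varepsilon/4$,
\[
\cL(\theta(0))\le B_1:=\frac{4(1+\varrho)}\varepsilon,\quad |h|^2\le B_2:=\chi^2+\frac{4d}\varepsilon,\quad|\theta(0)|^2\le B_3:=\frac{4\,\E|\theta(0)|^2}\varepsilon .
\]
Put $t_0=4(B_1+2)B_2/(\chi\omega_*)^2$, which does not depend on $m$. For $t\le t_0$ we have $|\theta(t)|^2\le B:=(\sqrt{B_3}+2\varrho t_0)^2$. Set
\[
\lambda_0=\min\Big\{\frac1{t_0},\ \frac{\omega_*}{3B},\ \frac{\chi\omega_*}{2\sqrt{BB_2}}\Big\}.
\]

Fix $e\in D_-$ and let $p_j(t)$ be the pre-activation of unit $j$ at $e$. Since $|\dot p_j+\lambda p_j|\le\varrho^2/\sqrt m$, for $t\le t_0$ we have
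\[
|\exp(\lambda t)p_j(t)-p_j(0)|\le\rho:=3t_0\varrho^2/\sqrt m .
\]
The slope $\kappa_{j,e}$ can therefore change before time $t_0$ only if $|p_j(0)|\le\rho$. Hence
\[
\kappa_{j,e}(t)\,\xi_j(0)\cdot\delta_e\ge X_j:=\mathbf 1_{\{p_j(0)>0\}}\,\xi_j(0)\cdot\delta_e-\mathbf 1_{\{|p_j(0)|\le\rho\}}\,|\xi_j(0)\cdot\delta_e| .
\]
The variables $p_j(0)$ and $\xi_j(0)\cdot\delta_e$ are centred and jointly Gaussian. Their variances are $\varrho^2$ and $|\delta_e|^2/2\le\varrho^2$, and their covariance is $|\delta_e|^2/2$. So the $X_j$ are independent, with
\[
\E X_j\ge\frac{|\delta_e|^2}{2\varrho\sqrt{2\pi}}-\sqrt{\rho\varrho}\ge4\chi-\sqrt{\rho\varrho},\qquad\E X_j^2\le4\varrho^2 .
\]
Choose $m_0$ so that $\sqrt{\rho\varrho}\le\chi$ and $4\varrho^2/(m\chi^2)\le\varepsilon\omega_*/4$ for $m\ge m_0$. Since $|D_-|\le1/\omega_*$, Chebyshev's inequality gives $\frac1m\sum_jX_j\ge2\chi$ for all $e$, with probability at least $1-\varepsilon/4$. We work from now on in the intersection of these events.

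For $t\le t_0$, the derivative of $f(w)$ in the direction $h$ equals $\chi$ on good words and is at most $-\chi$ on $D_-$. So whenever $\cL>0$,
\[
\dot\theta\cdot h\ge\chi\omega_*-\lambda\sqrt{BB_2}\ge\frac{\chi\omega_*}2,\qquad\text{and hence}\qquad\dot F\le-\frac{(\chi\omega_*)^2}{4B_2}.
\]
As $F(\theta(0))\le B_1+1$ and $F\ge0$, this cannot hold throughout $[0,t_0]$. Thus $\cL=0$ at some time $t_1\le t_0\le1/\lambda$, and at that time $F\le\lambda B/2\le\omega_*/6$.

\paragraph{The data stay fitted.} For $t\ge t_1$ we have $F\le\omega_*/6$. Hence $r(w)f(w)\ge5/6$ on $D$, and $\lambda|\theta|^2\le\omega_*/3$. The function $f$ is positively homogeneous of degree one in $\theta$, so whenever $\cL>0$,
\[
\theta\cdot\dot\theta=\sum_w\mu_w\,r(w)f(w)-\lambda|\theta|^2\ge\frac{\omega_*}2>0 .
\]
Therefore $\cL=F-\frac\lambda2|\theta|^2$ is nonincreasing on any interval after $t_1$ on which it is positive. By continuity it stays zero.

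\paragraph{The network becomes a comparator.} By Lemma~\ref{lem:lyap}, $\dot V\le-\lambda\,\theta\cdot\nabla V\le-2\lambda V$. So $V^{1/2}\le\sqrt{B_3}\exp(-\lambda t)$. For $t\ge t_1$ and $w\in D_+$,
\begin{equation}\label{eq:b}
1\le f(w)\le b\le1+V^{1/2}.
\end{equation}
Put $\bar\xi=m^{-1/2}\sum_j\xi_j$. The comparator in \eqref{eq:close}, where now $K=1$ and $L=2$, is
\begin{equation}\label{eq:fcirc}
f^\circ(w)=b-N_t(x-y)-\tfrac12\,\bar\xi\cdot(x-y).
\end{equation}
It remains to bound $\bar\xi$. Good words do not contribute to $\dot\xi_j$, so
\[
\frac{d\bar\xi}{dt}=-\lambda\bar\xi+\frac12\sum_{e\in D_-}\mu_e\bar\kappa_e\,\delta_e,\qquad\bar\kappa_e=\frac1m\sum_j\kappa_{j,e}\in[0,1].
\]
If $t\ge t_1$ and $\mu_e>0$, then $f(e)\ge-1\ge f(\bar e)$. By \eqref{eq:fcirc} and \eqref{eq:close},
\[
\bar\xi\cdot\delta_e=f^\circ(\bar e)-f^\circ(e)\le2\varrho V^{1/2}.
\]
Hence $\frac d{dt}|\bar\xi|^2\le-2\lambda|\bar\xi|^2+2\varrho\sqrt{B_3}\exp(-\lambda t)$. Since $|\bar\xi(t_1)|^2\le B$ and $\lambda t_1\le1$, integration gives
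\[
|\bar\xi(t)|^2\le\Big(8B+\frac{2\varrho\sqrt{B_3}}\lambda\Big)\exp(-\lambda t).
\]
Combining this with \eqref{eq:close}, \eqref{eq:b} and \eqref{eq:fcirc} proves the stated estimate. The polynomial bounds on $m_0$, $1/\lambda_0$ and $C$ follow from their definitions.
\end{proof}

\end{document}
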